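\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{definition}[1]{\begin{trivlist}
\item[\hskip\labelsep{\bfseries Definition (#1):}]}{\end{trivlist}}
\newcommand{\qed}{\hfill$\blacksquare$}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Ecor}{\mathcal{E}_{\mathrm{cor}}}
\newcommand{\Eind}{\mathcal{E}_{\mathrm{ind}}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Estimating the Optimal Cache Hit:\\ Tight Minimax Bounds With Correlated Demands}
\author{Claude}
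\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best hit rate that a cache could achieve is the benchmark for every caching policy, and it has to be inferred from past demands. Krishnendu et al.\ relate this benchmark to the empirical objective of the windowed LRFU policy, with an error that depends on a discrepancy between past and present popularity. In this paper, it is determined how far any estimator can improve on a guarantee of this kind. The setting is one base station that stores $C$ out of $N\ge 2C$ equal-size files, observes normalized demands for $\tau$ slots, and faces discrepancy at most $D$. Let $\sigma=\sqrt{C/\tau}$. For arbitrarily correlated demands, the minimax error at confidence $0.9$ is shown to be
\[
\min\Big\{1,\;D+\frac{\sigma}{\sqrt{\log(e+\min\{C,\sigma/D\})}}\Big\}
\]
up to absolute constants. For independent non-stationary demands, the same formula holds with $1/D$ in place of $\sigma/D$. Thus correlation can cost an unbounded factor more than non-stationarity of the same size. It also follows that dividing the sampling term $\sigma$ by a large factor $s$ forces a coefficient exponential in $s^2$ on the discrepancy. The matching estimators need neither $N$ nor $D$.
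\end{abstract}

\section{Introduction}
Caching popular files at small-cell Base Stations (sBSs) relieves the backhaul of a cellular network. The possible saving is the optimal cache hit, i.e., the fraction of the next slot's demand that the best placement is expected to serve. An operator needs this number to size a cache, and to judge whether the deployed policy leaves anything to gain. It has to be estimated from recent demands, which may drift and may depend on earlier demands.

Learning a good placement has been studied through regret, for which matching upper and lower bounds are known \cite{paschos,bhattacharjee}. Krishnendu, Bharath, Garg, Bhatia and Ratnarajah \cite{source} instead work with the expected hit conditioned on the past. They control non-stationarity and correlation by a discrepancy, following Kuznetsov and Mohri \cite{km}. In \cite[Sec.~III-C]{source}, the objective value of a windowed Least Recently Frequently Used (LRFU) policy is bounded by the optimal cache hit plus discrepancy and sampling terms. This makes the LRFU objective an estimator of the optimal cache hit. No lower bound is given there.

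For independent and identically distributed (i.i.d.) data, plug-in estimators of non-smooth functionals can often be improved by a logarithmic factor \cite{lns,cailow,vv11}. For example, the $\ell_1$ distance between distributions on $S$ symbols has minimax error of order $\sqrt{S/(n\log n)}$, when the sample size $n$ lies between $S/\log S$ and a power of $S$ \cite{jhw}. Similar gains hold for the sorted distribution \cite{lmm,hanshiragur}, and there are results for unbounded alphabets \cite{vv16}. These methods correct the bias by using the exact law of the counts. A discrepancy bound does not fix that law, and it does not supply the Markov and mixing structure used for dependent data in \cite{markov}. It is therefore unclear whether any gain survives in the model of \cite{source}.

This question is settled here for one sBS with equal-size files and normalized demands, at a fixed confidence level and up to absolute constants. Let $C$ be the cache size, $\tau$ the window length, $D$ a bound on the discrepancy, and $\sigma=\sqrt{C/\tau}$. The contributions are as follows.
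\begin{itemize}
\item A lower bound is proved for every estimator, provided that the library has at least $2C$ files (Theorem~\ref{thm:lower}). Under correlated demands, the error $\sigma$ can be reduced only by a factor of order $\sqrt{\log(e+\min\{C,\sigma/D\})}$. For independent non-stationary demands, $\sigma/D$ is replaced by $1/D$.
\item Both bounds are attained for all $C$, $\tau\ge2$ and $D$, by estimators that use neither $D$ nor the library size (Theorem~\ref{thm:upper}). The discrepancy only constrains sets of $C$ files. The guarantee therefore covers popularity profiles that are far apart in total variation.
\item The best possible guarantee of the form ``$a\times{}$discrepancy${}+{}$sampling term'' is found for every $a\ge1$ (Corollary~\ref{cor:tradeoff}). The LRFU objective is order-optimal for bounded $a$. For $\tau\ge C$, reaching the i.i.d.\ rate needs $a$ to be a power of $C$.
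\end{itemize}

At $D=0$ the rate has the familiar i.i.d.\ form, with $C$ in the role of the alphabet size, and that case overlaps with \cite{vv11,jhw,lmm,vv16}. The dependence on the discrepancy and the separation between the two demand models appear to be new. Several tools are borrowed. Moment-matched priors come from \cite{lns,cailow}; see also \cite{wuyang}, and \cite{pw} for their duality with bounded estimators. They are combined here with the contamination argument of \cite{cgr}, and with Marton's bound on the effect of conditioning a product measure \cite{marton}. The estimator uses a deconvolution kernel \cite{sc} and a version of Lepski's method \cite{lepski}. Its smoothing of Poisson counts is in the spirit of \cite{osw,hanshiragur}.

\section{System Model}
An sBS serves a library of $N$ files of unit size, and can store $C$ of them, where $1\le C\le N$ is an integer. The demand in slot $t$ is a probability vector $d_t\in\mathbb R^N$, which lists the share of each file in the requests of that slot. A slot with a single request gives a unit vector. The information at the sBS after slot $t$ is a $\sigma$-field $\mathcal Z_t$. It grows with $t$, contains $d_1,\dots,d_t$, and may include messages from neighboring sBSs. The popularity in slot $t$ is
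\[
p_t:=\E[d_t\mid \mathcal Z_{t-1}].
\]
The demands are called \emph{independent} if each $d_t$ is independent of $\mathcal Z_{t-1}$. The $p_t$ are then deterministic, but may vary with $t$. In the \emph{correlated} model, the joint law is arbitrary.

\subsection{Caching Policy}
As in the coded caching model of \cite{source}, fractions of files may be stored. A strategy is a point of $\mathcal C:=\{\pi\in[0,1]^N:\sum_f\pi_f\le C\}$, and its hit in slot $t$ is $\ip{\pi}{d_t}$. Define
\[
\cH(x):=\max_{\pi\in\mathcal C}\ip{\pi}{x},\qquad
\norm{x}_C:=\max_{\pi\in\mathcal C}|\ip{\pi}{x}|.
\]
Let $x_{(C)}$ be the $C$-th largest entry of $x$. For $x\ge0$, $\cH(x)$ is the sum of the $C$ largest entries, and
\begin{equation}\label{eq:dual}
\cH(x)=\min_{\theta\ge0}\Big\{C\theta+\sum_f(x_f-\theta)_+\Big\},
\end{equation}
with the minimum attained at $\theta=x_{(C)}$. Further,
\[
|\cH(x)-\cH(y)|\le\norm{x-y}_C,\qquad \norm{x}_\infty\le\norm{x}_C\le\sqrt C\norm{x}_2 .
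\]
For probability vectors, $\norm{p-q}_C$ is at most the total variation distance. Splitting a vector $v$ into its positive and negative parts gives
\begin{equation}\label{eq:holder}
|\ip{v}{x}|\le 2\max\{\norm{v}_\infty,\norm{v}_1/C\}\,\norm{x}_C .
\end{equation}

\subsection{Problem Statement}
After $\tau\ge2$ slots, the optimal cache hit is
\[
H^*:=\max_{\pi\in\mathcal C}\E[\ip{\pi}{d_{\tau+1}}\mid\mathcal Z_\tau]=\cH(p_{\tau+1}).
\]
This is the value, at one sBS, of the caching problem posed in \cite{source}. An estimator $\widehat H$ of $H^*$ is any function of $d_1,\dots,d_\tau$ and independent randomness. The results are stated in terms of
\[
\sigma:=\sqrt{C/\tau},\qquad \Lambda(y):=\log\big(e+\min\{C,y\}\big),\quad y\in[0,\infty],
\]
with the convention $1/0=\infty$. Multiplying $y$ by a constant, or taking its square root, changes $\Lambda(y)$ by at most a constant factor. The letters $c$ and $K$ denote positive absolute constants that may change between occurrences, whereas $K_0,K_1,K_2$ are fixed. Logarithms are natural.

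\section{Estimating the Optimal Cache Hit}
The past is informative about $H^*$ only if it resembles the present. The resemblance is measured by the discrepancy of \cite{source}, taken with equal weights and indexed by the observed slots.

\begin{definition}{Discrepancy}
The discrepancy of the window is the random variable
\[
\D:=\sup_{\pi_1,\dots,\pi_\tau\in\mathcal C}\Big|\frac1\tau\sum_{t=1}^\tau\ip{\pi_t}{p_{\tau+1}-p_t}\Big|.
\]
\end{definition}
Treating the two signs separately shows that
\begin{equation}\label{eq:disc}
\D\le\frac1\tau\sum_{t=1}^\tau\norm{p_t-p_{\tau+1}}_C\le2\D .
\end{equation}

\begin{definition}{Minimax error}
For $D\in[0,1]$, $\Ecor(D)$ is the infimum of all $\varepsilon$ for which some estimator satisfies $\P(|\widehat H-H^*|\le\varepsilon)\ge0.9$ on every demand process with $\D\le D$ almost surely. Restricting the processes to independent demands defines $\Eind(D)$.
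\end{definition}

The two main results follow. They are proved in Sections~\ref{sec:lower} and~\ref{sec:upper}.

\begin{theorem}\label{thm:lower}
For all $C\ge1$, $N\ge2C$, $\tau\ge2$ and $D\in[0,1]$,
\begin{align}
\Ecor(D)&\ge c\,\min\Big\{1,\;D+\frac{\sigma}{\sqrt{\Lambda(\sigma/D)}}\Big\},\label{eq:lowcor}\\
\Eind(D)&\ge c\,\min\Big\{1,\;D+\frac{\sigma}{\sqrt{\Lambda(1/D)}}\Big\}.\label{eq:lowind}
\end{align}
Both bounds already hold with one request per slot and with $\mathcal Z_t$ generated by the demands.
\end{theorem}

\begin{theorem}\label{thm:upper}
For all $C\ge1$ and $\tau\ge2$, there are estimators $\widehat H_{\mathrm{cor}},\widehat H_{\mathrm{ind}}\in[0,1]$, not depending on $N$, with the following properties. On every demand process, with probability at least $0.9$,
\begin{equation}\label{eq:upcor}
|\widehat H_{\mathrm{cor}}-H^*|\le K\Big(\D+\frac{\sigma}{\sqrt{\Lambda(\sigma/\D)}}\Big).
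\end{equation}
On every process with independent demands, with probability at least $0.9$,
\begin{equation}\label{eq:upind}
|\widehat H_{\mathrm{ind}}-H^*|\le K\Big(\D+\frac{\sigma}{\sqrt{\Lambda(1/\D)}}\Big).
\end{equation}
Hence \eqref{eq:lowcor} and \eqref{eq:lowind} are tight up to absolute constants.
\end{theorem}

The guarantees in \cite{source} add a multiple of the discrepancy to a sampling term. The best guarantee of that form is as follows.

\begin{corollary}\label{cor:tradeoff}
Let $N\ge2C$, $\tau\ge2$, $a\ge1$ and $B_a:=\min\{1,\sigma/\sqrt{\Lambda(a)}\}$. If an estimator satisfies $|\widehat H-H^*|\le a\D+B$ with probability at least $0.9$ on every demand process, then $B\ge cB_a$. Conversely, $|\widehat H_{\mathrm{cor}}-H^*|\le K(a\D+B_a)$ with probability at least $0.9$ on every demand process.
\end{corollary}
\emph{Proof:} Put $y=\sigma/B_a$, so that $y^2\ge\Lambda(a)\ge1$. For $\epsilon\in(0,1)$ and $D=\epsilon B_a/a$,
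\[
\Lambda(\sigma/D)\le\Lambda(a)+\log(y/\epsilon)\le y^2\big(2+\log(1/\epsilon)\big).
\]
By \eqref{eq:lowcor}, $\epsilon B_a+B\ge cB_a/\sqrt{2+\log(1/\epsilon)}$. A small absolute constant $\epsilon$ gives the first claim. The second follows from \eqref{eq:upcor}, because either $\sigma/\D\ge a$ or $\sigma<a\D$. \qed

Two consequences are worth noting. First, the minimax error is not the i.i.d.\ error plus a multiple of $D$. For $\tau\ge C$ and large $s$, a sampling term $\sigma/s$ forces $a\ge e^{cs^2}$. Second, the size of the discrepancy does not by itself determine the difficulty. For $\tau=C^2$, $D=\sigma/\sqrt{\log C}$ and large $C$,
\[
\Eind(D)=\Theta\Big(\frac{\sigma}{\sqrt{\log C}}\Big),\qquad
\Ecor(D)=\Theta\Big(\frac{\sigma}{\sqrt{\log\log C}}\Big).
\]
Informally, drift that is fixed in advance can dictate the counts of about a fraction $D$ of the files. Drift that reacts to earlier requests only has to steer their fluctuations, whose relative size is $\sigma$.

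\subsection{Algorithm for Estimating the Optimal Cache Hit}
The algorithm estimates the sum in \eqref{eq:dual} file by file. A Poisson count can be converted exactly into the length of a Gaussian vector in the plane, and Gaussian noise can be partly undone by deconvolution.

Identify the plane with $\mathbb C$. Fix a radial probability density whose characteristic function $\widehat\kappa$ is smooth and supported in the unit disc. One example is the normalized square of the inverse Fourier transform of a smooth radial bump supported in the disc of radius $1/2$. For $L\ge1$, let $W$ have characteristic function $\widehat\kappa(\omega/\sqrt L)$, so that $\E|W|^2\le K/L$. Let $G$ be the real radial function with Fourier transform
\[
\widehat G(\omega)=\widehat\kappa(\omega/\sqrt L)\,e^{|\omega|^2/4}.
\]
Since $(1+|w|^2)^4|G(w)|\le\int|(1-\nabla^2)^4\widehat G|\le KL^5e^{L/4}$, there is an absolute constant $K_0>0$ with
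\begin{equation}\label{eq:A}
\int(1+|w|^4)\,|G(w)|\,dw\le A:=e^{K_0L}.
\end{equation}
Let $\Gamma_k$ be a Gamma variable with shape $k$ and scale $1$. For $\theta>0$ and integers $k\ge0$, set
\[
g_{L,\theta}(k):=\int G(w)\,\P\big(|\sqrt{\Gamma_{k+1}}+w|^2>\theta\big)\,dw,\qquad
\psi_{L,\theta}(k):=\sum_{i=0}^{k-1}g_{L,\theta}(i).
\]
The function $\psi_{L,\theta}$ replaces $(k-\theta)_+$. It vanishes at $0$, so files that were never requested play no role. A larger $L$ reduces the bias but increases the sensitivity to drift. Algorithm~\ref{alg:main} therefore increases $L$ in stages, and allows each stage a smaller correction than the one before. The absolute constant $K_1\ge11$ is fixed in Section~\ref{sec:upper}.

\begin{algorithm}[h]
\caption{Estimate from requests $F_1,\dots,F_m\in\{1,\dots,N\}$}\label{alg:main}
\begin{algorithmic}[1]
\State Set $n=m/100$ and draw $\nu\sim\Poi(n)$. If $\nu>m$, return $0$.
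\State Let $X_f$ be the number of $t\le\nu$ with $F_t=f$. Set $H_0=\cH(X)$.
\State Put $\rho_j=K_12^{-j}\sqrt{nC}$ and $R_j=\sqrt{nC}\exp(-(2K_0+2)4^j)$.
\For{$j=1,2,\dots$ as long as $R_j\ge26\sqrt n$}
\State Set $L=4^j$ and $\ell=\sqrt{n/(CL)}$. Call $\theta\in\{4\ell,5\ell,\dots\}$ \emph{admissible} if
\[
|\theta-X_{(C)}|\le R_j\quad\text{and}\quad\#\{f:X_f>\theta-4\ell\}\le102\,CL .
\]
\State Let $\widetilde H_j$ be the minimum of $C\theta+\sum_f\psi_{L,\theta}(X_f)$ over admissible $\theta$, or $H_{j-1}$ if there is none.
\State Let $H_j$ be the point of $[H_{j-1}-\rho_{j-1},H_{j-1}+\rho_{j-1}]$ nearest to $\widetilde H_j$.
\EndFor
\State Return the last $H_j$, divided by $n$ and clipped to $[0,1]$.
\end{algorithmic}
\end{algorithm}

Both estimators first draw one file from each slot $t$ according to $d_t$. Let $m=\lfloor\tau/2\rfloor$. The estimator $\widehat H_{\mathrm{cor}}$ runs Algorithm~\ref{alg:main} on the last $m$ draws. The estimator $\widehat H_{\mathrm{ind}}$ shuffles all $\tau$ draws uniformly, and runs it on the first $m$.

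\subsection{LRFU Estimate: Analysis and Guarantees}
The LRFU objective of \cite{source} is $\cH(\bar d)$, where $\bar d=\frac1\tau\sum_{t\le\tau}d_t$. Its accuracy follows from standard moment bounds, and is recorded for comparison.

\begin{proposition}\label{prop:lrfu}
On every demand process, $|\cH(\bar d)-H^*|\le\D+\sqrt{10}\,\sigma$ with probability at least $0.9$. For $\tau\ge C$ and i.i.d.\ single requests that are uniform on $2C$ files, $\cH(\bar d)-H^*\ge\sigma/16$ with probability at least $9/64$.
\end{proposition}
\emph{Proof:} The error is at most $\D+\sqrt C\,\norm{\frac1\tau\sum_t(d_t-p_t)}_2$. The summands are martingale differences, so the squared norm has mean at most $1/\tau$. Markov's inequality gives the first claim.

For the second, let $X_f$ be the request counts and $U=\sum_{f\le C}|X_f-X_{f+C}|$. Then $\cH(\bar d)-\frac12\ge U/(2\tau)$. Each difference has mean $0$, variance $v=\tau/C\ge1$ and fourth moment at most $4v^2$. H\"older's inequality gives $\E U\ge\sqrt{C\tau}/2$, and $\E U^2\le C\tau$. By the Paley--Zygmund inequality, $\P(U\ge\sqrt{C\tau}/8)\ge9/64$. \qed

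The sampling term printed in the LRFU theorem of \cite{source} does not grow with $C$ for normalized demands, and is of order $1/\tau$ for equal weights. The example shows that, even for i.i.d.\ demands, it has to be replaced by a term of order $\sigma$. With this correction, Corollary~\ref{cor:tradeoff} shows that the guarantee is order-optimal among those with a bounded coefficient on $\D$.

\section{Remarks and Future Directions}
The minimax error for the optimal cache hit has been found up to constants, for correlated demands and for independent ones. For $\tau\ge C$, the LRFU objective can be improved by an unbounded factor under correlated demands exactly when both $C$ and $\sigma/D$ tend to infinity. The constants in Algorithm~\ref{alg:main} are large, and no gain at practical cache sizes is claimed. Unequal file sizes, unequal weights in the discrepancy, and the sharp dependence on the confidence level are not treated. The caching algorithm of \cite{source} also uses a plug-in estimate of the discrepancy itself. Whether that estimate obeys a similar law is left open.

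\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}
Only $2C$ files are used, with one request per slot.

\subsection{Two Elementary Bounds}
Let $p(u)$ give mass $(1+u)/(2C)$ to each of the first $C$ files and $(1-u)/(2C)$ to each of the others. For $u\in[0,1]$, $\cH(p(u))=(1+u)/2$.

Let the first $\tau$ requests be i.i.d.\ from $p(0)$, and let $p_{\tau+1}$ be $p(0)$ or $p(D)$. Both processes have $\D\le D$ and the same observations. Hence $\Ecor(D)\ge\Eind(D)\ge D/4$.

Next, compare i.i.d.\ requests from $p(0)$ and from $p(u)$, with $u=1/(4\sqrt\tau)$. The relative entropy is at most $\tau u^2=1/16$, so the total variation distance is below $0.2$. An estimator with error below $u/4$ would force it to be at least $0.8$. Hence $\Eind(0)\ge1/(16\sqrt\tau)$.

These bounds prove the theorem when $C$ is below any fixed constant. It remains to prove it for large $C$, without the additive term $D$.

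\subsection{Two Priors With Nearly Equal Count Laws}
Put $\theta=100\tau/C$. For an integer $r\ge1$, put $b=\sqrt r/8$ and $\lambda=(\sqrt\theta+b)^2$. Write $P_x$ for the mass function of $\Poi(x)$.

\begin{lemma}\label{lem:priors}
There are symmetric laws $\mu_0,\mu_1$ for a variable $z\in[-b,b]$ such that
\[
\E_iz^2\le\frac{3}{64r}\quad(i=0,1),\qquad \E_1|z|-\E_0|z|\ge\frac{10^{-3}}{\sqrt r}.
\]
Moreover, with $x=(\sqrt\theta+z)^2$, the mixtures $Q_i=\E_iP_x$ satisfy
\begin{equation}\label{eq:chi}
\sum_{k\ge0}\frac{(Q_0(k)-Q_1(k))^2}{P_\lambda(k)}\le e^{-r}.
\end{equation}
\end{lemma}
\emph{Proof:} Means of functions of $\vartheta$ are taken over $[-\pi,\pi]$. The Fej\'er kernel
\[
\Phi(\vartheta)=\frac{\sin^2(r\vartheta/2)}{r\sin^2(\vartheta/2)}=\sum_{|l|<r}\Big(1-\frac{|l|}{r}\Big)e^{\mathrm il\vartheta}
\]
has mean $1$, and $\Phi^2$ has mean $(2r^2+1)/(3r)\in[2r/3,r]$. Let $J$ be $\Phi^2$ divided by its mean. It has degree $2r-2$, and nonnegative Fourier coefficients $J_l$ with $\sum_lJ_l=J(0)\ge r$. Since $\Phi\sin^2(\vartheta/2)\le1/r$, the mean of $J\sin^2(\vartheta/2)$ is at most $3/(2r^2)$.

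Let $\mu_i$ be the law of $z=b\sin(\vartheta/2)$, where $\vartheta$ has density
\[
\frac{1}{2\pi}J(\vartheta)\big(1+(-1)^i\cos4r\vartheta\big).
\]
Then $\E_iz^2\le3b^2/r^2=3/(64r)$. The $k$-th Fourier coefficient of $|\sin(\vartheta/2)|$ is $-2/(\pi(4k^2-1))$. Therefore
\[
\E_1|z|-\E_0|z|=\frac{4b}{\pi}\sum_l\frac{J_l}{4(4r+l)^2-1}\ge\frac{b}{36\pi r}\ge\frac{10^{-3}}{\sqrt r}.
\]

The odd moments of $z$ vanish, and $z^{2j}$ is a trigonometric polynomial of degree $j$. All frequencies of $J\cos4r\vartheta$ exceed $2r$ in absolute value. Hence the first $2r$ moments of $x$ agree under the two laws. Also,
\[
0\le\lambda-x=(b-z)(2\sqrt\theta+b+z)\le4b\sqrt\lambda .
\]
Expand the identity $\sum_kP_x(k)P_y(k)/P_\lambda(k)=e^{(\lambda-x)(\lambda-y)/\lambda}$ as a power series. The left side of \eqref{eq:chi} becomes
\[
\sum_{j>2r}\frac{\big(\E_0(\lambda-x)^j-\E_1(\lambda-x)^j\big)^2}{j!\,\lambda^j}
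\le\sum_{j>2r}\frac{(r/4)^j}{j!}\le e^{-2r}e^{er/4}\le e^{-r}.
\]
This proves the lemma. \qed

Let $\eta$ be the total variation distance between $Q_0$ and $Q_1$. By \eqref{eq:chi} and the Cauchy--Schwarz inequality, $\eta\le e^{-r/2}/2$. Given $z_1,\dots,z_C$, define
\begin{equation}\label{eq:p}
x_f=(\sqrt\theta+z_f)^2\ \ (f\le C),\qquad x_f=\theta\ \ (C<f\le2C),\qquad p=x/\norm{x}_1 .
\end{equation}
Let $h_i=\frac12+\E_i|z|/(2\sqrt\theta)$ and $\gamma=10^{-4}/\sqrt{\theta r}$, so that $h_1-h_0\ge5\gamma$.

\begin{lemma}\label{lem:sep}
Let $C$, $r$ and $\theta r$ exceed a large absolute constant. Let $z_1,\dots,z_C$ be i.i.d.\ from a law on $[-b,b]$ within total variation distance $\eta$ of $\mu_i$. Then $|\cH(p)-h_i|\le\gamma$ with probability at least $0.95$.
\end{lemma}
\emph{Proof:} Let $u$, $w$, $y$ and $y'$ be the averages over $f\le C$ of $|z_f|$, $z_f^2$, $|x_f/\theta-1|$ and $x_f/\theta-1$, respectively. Since $\cH(x)=\sum_{f\le C}\max\{x_f,\theta\}$,
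\[
\cH(p)=\frac12+\frac{y}{4+2y'},\qquad |y'|\le y,\qquad \Big|y-\frac{2u}{\sqrt\theta}\Big|\le\frac w\theta .
\]
We have $\E z_f^2\le3/(64r)+b^2\eta\le1/r$. Thus $u^2\le w\le100/r$ with probability at least $0.99$. On this event $y\le K/\sqrt{\theta r}$, and
\[
\Big|\cH(p)-\frac12-\frac{u}{2\sqrt\theta}\Big|\le\frac{K}{\theta r}\le\frac\gamma2 .
\]
The mean of $u$ is within $b\eta\le\sqrt r\,e^{-r/2}$ of $\E_i|z|$, and its variance is at most $1/(rC)$. For large $r$ and $C$, Chebyshev's inequality gives $|u-\E_i|z||\le10^{-4}/\sqrt r$ with probability at least $0.99$. This contributes at most another $\gamma/2$. \qed

In each demand model, two mixtures of processes, indexed by $i=0,1$, will be built with three properties:
\begin{enumerate}
\item[(a)] $p_{\tau+1}=p$, where $z_1,\dots,z_C$ are as in Lemma~\ref{lem:sep}.
\item[(b)] The selected process has $\D\le D$ almost surely, except with probability $0.05$ over the selection.
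\item[(c)] The two laws of the observed requests are within total variation distance $0.2$.
\end{enumerate}
These imply that the minimax error is at least $\gamma$. Otherwise, by (a) and (b), comparing the estimate with $(h_0+h_1)/2$ would identify $i$ with probability at least $0.8$ under each mixture. That needs a total variation distance of at least $0.6$, contrary to (c).

Both constructions first draw counts $X_1,\dots,X_{2C}$. The last $C$ counts are $\Poi(\theta)$, independent of each other and of the rest. The requests are then listed in uniformly random order, and the first $\tau$ are observed. A list shorter than $\tau$ is padded, as specified below. By Chebyshev's inequality, padding has probability at most
\begin{equation}\label{eq:pad}
\P(\Poi(100\tau)<\tau)\le0.02 .
\end{equation}

\subsection{Independent Demands}
Take $r=\lceil K_2\max\{\Lambda(1/D),1/\theta\}\rceil$, where $K_2$ is a large absolute constant. Under mixture $i$, draw $z_1,\dots,z_C$ i.i.d.\ from $\mu_i$. Independently, mark each file $f\le C$ with probability $\eta/(1+\eta)$. An unmarked file gets the count $X_f\sim\Poi(x_f)$. A marked file gets a count drawn from $(Q_{1-i}-Q_i)_+/\eta$. Let $p'$ be $p$ conditioned on the unmarked files, and pad with i.i.d.\ draws from $p'$. The request in slot $\tau+1$ is a fresh draw from $p$.

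Condition on $z$, the marks, the length of the list, and the positions and labels of the requests for marked files. Independent Poisson counts are multinomial given their sum. Hence the other requests in the window are i.i.d.\ from $p'$. This represents the construction as a mixture of processes with independent demands, and (a) holds.

For both values of $i$, the first $C$ counts are i.i.d.\ with law $\max\{Q_0,Q_1\}/(1+\eta)$. Together with \eqref{eq:pad}, this gives (c).

By \eqref{eq:disc}, $\D$ is at most the $p$-mass of the marked files plus $1/\tau$ times their total count. Since $\norm{x}_1\ge C\theta$ and $\E_ix_f\le2\theta$, the first term has mean at most $2\eta$. By \eqref{eq:chi} and the Cauchy--Schwarz inequality, the second has mean at most
\[
\frac C\tau\sum_kk\,|Q_0(k)-Q_1(k)|\le\frac{100(\lambda+1)}{\theta}e^{-r/2}\le Kr^2e^{-r/2}.
\]
The last step uses $\lambda\le2\theta+r$ and $\theta r\ge1$. Moreover, $\D=0$ unless some file is marked, which has probability at most $C\eta$. Hence, for large $K_2$,
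\[
\P(\D>D)\le Kr^2e^{-r/2}\min\{C,1/D\}\le0.05 .
\]
This is (b). Thus $\Eind(D)\ge\gamma\ge c\min\{1,\sigma/\sqrt{\Lambda(1/D)}\}$, which proves \eqref{eq:lowind}.

\subsection{Correlated Demands}
If $\sigma/D\ge C$, the required bound follows from $\Ecor(D)\ge\Eind(0)$. Otherwise, take $r=\lceil K_2\max\{\log(e+\sigma/D),1/\theta\}\rceil$.

Define an auxiliary law $\P_i$ as follows. Draw $z_1,\dots,z_C$ i.i.d.\ from $\mu_i$, draw $X_f\sim\Poi(x_f)$, and pad with i.i.d.\ draws from $p$. Given $z$, the observed requests $F_1,\dots,F_\tau$ are i.i.d.\ from $p$. Now accept each file $f\le C$ independently with probability $\min\{1,Q_{1-i}(X_f)/Q_i(X_f)\}$. All files are accepted with probability $(1-\eta)^C$. Let $\widetilde\P_i$ be $\P_i$ conditioned on this event.

Under $\widetilde\P_i$, the pairs $(z_f,X_f)$, $f\le C$, are still i.i.d. The law of $z_f$ is within total variation distance $\eta$ of $\mu_i$. The law of $X_f$ is $\min\{Q_0,Q_1\}/(1-\eta)$ for both values of $i$. By \eqref{eq:pad}, the two laws of the observed requests are within distance $0.02$.

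Conditioning makes the requests dependent, even given $z$. Let $q_t$ be the law of $F_t$ under $\widetilde\P_i$, given $z$ and $F_1,\dots,F_{t-1}$. Data processing and the chain rule for relative entropy give
\[
\widetilde\E_i\sum_{t=1}^\tau\mathrm{KL}(q_t\Vert p)\le\mathrm{KL}(\widetilde\P_i\Vert\P_i)=-C\log(1-\eta)\le2C\eta .
\]
By the inequalities of Pinsker and Jensen, for large $K_2$,
\begin{equation}\label{eq:marton}
\widetilde\E_i\,\frac1\tau\sum_{t=1}^\tau\norm{q_t-p}_C\le\sigma\sqrt\eta\le\sigma e^{-r/4}\le0.05\,D .
\end{equation}

Mixture $i$ draws $z$ from its law under $\widetilde\P_i$, and then runs the following process. The request in slot $t\le\tau$ is drawn from $q_t$ as long as $\sum_{s\le t}\norm{q_s-p}_C\le\tau D$. From the first slot in which this fails, and in slot $\tau+1$, requests are drawn from $p$. For fixed $z$, the condition for slot $t$ depends only on earlier requests. Hence $p_t=q_t$ before the switch and $p_t=p$ from then on. By \eqref{eq:disc}, $\D\le D$ always, so (a) and (b) hold.

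By \eqref{eq:marton} and Markov's inequality, the switch changes the law of the observations by at most $0.05$ in each mixture. This gives (c). Thus $\Ecor(D)\ge\gamma\ge c\min\{1,\sigma/\sqrt{\Lambda(\sigma/D)}\}$, which proves \eqref{eq:lowcor}. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}
\subsection{A Single Poisson Count}
Fix $L\ge1$ and $\theta>0$. Write $g=g_{L,\theta}$, $\psi=\psi_{L,\theta}$ and $\phi_\theta(x):=\E\psi(\Poi(x))$. Let $A$ be as in \eqref{eq:A}.

\begin{lemma}\label{lem:kernel}
For real $x\ge0$ and integers $k\ge0$:
\begin{enumerate}
\item[(i)] $0\le\phi_\theta(x)-(x-\theta)_+\le K\sqrt{x/L}$.
\item[(ii)] If $x<\theta$, then $\phi_\theta(x)\le Kx/(L(\theta-x))$.
\item[(iii)] $|g(k)|\le A$. If $k<\theta$, then also $|g(k)|\le12A(k+1)/(\theta-k)^2$.
\end{enumerate}
\end{lemma}
\emph{Proof:} The bound $|g|\le A$ is immediate from \eqref{eq:A}. Also,
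\begin{align*}
\E\big((\sqrt{\Gamma_{k+1}}+|w|)^2-k\big)^2&\le3\big(k+2+4(k+1)|w|^2+|w|^4\big)\\
&\le12(k+1)(1+|w|^4).
\end{align*}
Markov's inequality and \eqref{eq:A} give the rest of (iii).

Let $\zeta$ have density $e^{-|w|^2}/\pi$ on $\mathbb C$. Its characteristic function is $e^{-|\omega|^2/4}$, so the convolution of its density with $G$ is the density of $W$. Integration over the angle shows that $|\sqrt x+\zeta|^2$ has density
\[
y\mapsto e^{-x-y}\sum_{k\ge0}\frac{(xy)^k}{(k!)^2}.
\]
This is also the density of $\Gamma_{X+1}$ for $X\sim\Poi(x)$. Since $G$ is radial,
\[
\phi_\theta'(x)=\E g(X)=\int G(w)\,\P(|\sqrt x+\zeta+w|^2>\theta)\,dw=\P(|\sqrt x+W|^2>\theta).
\]
As $\phi_\theta(0)=0$ and $W$ is rotation invariant,
\[
\phi_\theta(x)=\frac1\pi\,\E\,\mathrm{area}\{w\in\mathbb C:|w|^2\le x,\ |w+W|^2>\theta\}.
\]
Let $\varrho=\sqrt{\min\{x,\theta\}}$. Two discs of radii $\sqrt x$ and $\sqrt\theta$, with centers $|W|$ apart, intersect in an area between $\pi\varrho^2-2\varrho|W|$ and $\pi\varrho^2$. This proves (i). For $x<\theta$, Markov's inequality gives
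\[
\phi_\theta(x)\le\frac KL\int_0^{\sqrt x}\frac{2s\,ds}{(\sqrt\theta-s)^2}
\le\frac KL\cdot\frac{2x}{\sqrt\theta(\sqrt\theta-\sqrt x)}\le\frac KL\cdot\frac{4x}{\theta-x},
\]
which is (ii). \qed

\subsection{Accuracy of Algorithm \ref{alg:main}}
\begin{lemma}\label{lem:alg}
Let $F_1,\dots,F_m$ be adapted to a filtration $(\mathcal F_t)$, and let $q_t$ be the law of $F_t$ given $\mathcal F_{t-1}$. Let $p$ be an $\mathcal F_0$-measurable probability vector. Put $\delta=\frac1m\sum_t\norm{q_t-p}_C$ and $\sigma_m=\sqrt{C/m}$. With probability at least $0.95$, the output $\widehat H$ of Algorithm~\ref{alg:main} satisfies
\[
|\widehat H-\cH(p)|\le K\Big(\delta+\frac{\sigma_m}{\sqrt{\Lambda(\sigma_m/\delta)}}\Big).
\]
\end{lemma}
\emph{Proof:} Condition on $\mathcal F_0$ and put $x=np$. For the analysis, extend the requests beyond $m$ by i.i.d.\ draws from $p$. Realize $\nu$ as $\nu(n)$, where $\nu(\cdot)$ is an independent Poisson process of rate $1$. Let $X_f(s)$ count file $f$ among the first $\nu(s)$ requests, so that $X=X(n)$. These counting processes have no common jumps, and their intensities form the vector $q(s):=q_{\nu(s-)+1}$. Define
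\[
\xi(s):=X(s)-\int_0^sq(u)\,du,\qquad V:=\int_0^n\norm{q(s)-p}_C\,ds .
\]
Then $\xi$ is a martingale with $\E\norm{\xi(n)}_2^2=n$, and
\begin{equation}\label{eq:X}
X=x+\xi(n)+\int_0^n(q(s)-p)\,ds .
\end{equation}

\emph{Step 1: A decomposition.} Fix $L$ and $\theta$. Let $u_f(s,k)=\E\psi(k+\Poi((n-s)p_f))$. Then
\[
u_f(s,k+1)-u_f(s,k)=\E g\big(k+\Poi((n-s)p_f)\big),
\]
and $\partial_su_f(s,k)$ equals $-p_f$ times this difference. Let $v_f(s)$ be the difference at $k=X_f(s-)$. It is predictable and bounded by $A$. Adding up the changes of $u_f(s,X_f(s))$ over $0\le s\le n$ gives
\begin{equation}\label{eq:decomp}
\sum_f\psi(X_f)=\sum_f\phi_\theta(x_f)+M_{L,\theta}+\int_0^n\ip{v(s)}{q(s)-p}\,ds,
\end{equation}
where $M_{L,\theta}=\sum_f\int_0^nv_f\,d\xi_f$. The martingale isometry gives
\[
\E M_{L,\theta}^2=\E\int_0^n\sum_fv_f(s)^2q_f(s)\,ds\le A^2n .
\]

\emph{Step 2: A good event.} At stage $j$, note that
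\[
n/\ell^2=CL,\qquad C\ell=2^{-j}\sqrt{nC},\qquad \ell\le\sqrt n\le R_j\le C\ell .
\]
Consider the following events:
\begin{enumerate}
\item[(E1)] $\nu(n)\le100n=m$.
\item[(E2)] $\sup_{s\le n}\norm{\xi(s)}_2^2\le100n$.
\item[(E3)] $V\le100m\delta$.
\item[(E4)] At every stage $j$, $|M_{L,\theta}|\le C\ell$ for all positive multiples $\theta$ of $\ell$ within $2R_j$ of $x_{(C)}$.
\end{enumerate}
Each of the first three fails with probability at most $0.01$. For (E1) this is Markov's inequality, and for (E2) it is Doob's. For (E3), the waiting times of $\nu(\cdot)$ have mean $1$, so the mean of $V$ given $q_1,\dots,q_m$ is at most $m\delta$.

Stage $j$ of (E4) involves at most $5R_j/\ell$ values of $\theta$. By Chebyshev's inequality, it fails with probability at most
\[
\frac{5R_j}{\ell}\cdot\frac{A^2n}{(C\ell)^2}=5L^{3/2}e^{-2L}.
\]
The sum over $L=4,16,\dots$ is below $0.02$. Hence all four events hold with probability at least $0.95$, and they are assumed from now on.

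Call a stage $j\ge1$ of the algorithm \emph{valid} if $V\le R_j/4$. Steps 3 and 4 show that a valid stage satisfies
\begin{equation}\label{eq:valid}
|\widetilde H_j-\cH(x)|\le K_1C\ell=\rho_j .
\end{equation}
At a valid stage, the integral of $q-p$ over any subinterval of $[0,n]$ has $\norm{\cdot}_C$ at most $C\ell$. It therefore has fewer than $C$ entries above $\ell$, and fewer than $C$ entries below $-\ell$.

\emph{Step 3: The drift term.} Let $\theta$ be admissible at a valid stage, and fix a time $s$ that is not a jump time. Let $Y=X(s)+X'$, where the entries $X'_f\sim\Poi((n-s)p_f)$ are fresh. Write $\E'$ for the expectation over $X'$, and $\xi'=X'-\E'X'$. Then $v_f(s)=\E'g(Y_f)$, and
\[
Y=X+\big(\xi(s)-\xi(n)\big)-\int_s^n(q(u)-p)\,du+\xi' .
\]
If $Y_f>\theta-\ell$, then either $X_f>\theta-4\ell$, or one of the other three terms exceeds $\ell$ in coordinate $f$. Admissibility, (E2) and $\E'\norm{\xi'}_2^2\le n$ give
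\[
\E'\#\{f:Y_f>\theta-\ell\}\le102CL+400CL+C+CL\le504CL .
\]
By Lemma~\ref{lem:kernel}(iii), for every integer $k\ge0$,
\[
|g(k)-g(0)|\le2A\,\mathbf 1\{k>\theta-\ell\}+36Ak/\ell^2 .
\]
By (E1), $\E'\sum_fY_f\le101n$. Hence
\[
\norm{v(s)-g(0)\mathbf 1}_1\le KACL,\qquad\norm{v(s)-g(0)\mathbf 1}_\infty\le2A .
\]
The entries of $q(s)-p$ sum to zero, so $g(0)\mathbf 1$ may be subtracted from $v(s)$ in \eqref{eq:decomp}. By \eqref{eq:holder},
\[
\Big|\int_0^n\ip{v(s)}{q(s)-p}\,ds\Big|\le KALV\le KALR_j\le KC\ell .
\]
By \eqref{eq:X},
\begin{equation}\label{eq:order}
|X_{(C)}-x_{(C)}|\le\norm{X-x}_\infty\le10\sqrt n+R_j/4\le R_j .
\end{equation}
Thus every admissible $\theta$ is covered by (E4), and \eqref{eq:decomp} yields
\begin{equation}\label{eq:uniform}
\Big|\sum_f\psi_{L,\theta}(X_f)-\sum_f\phi_\theta(x_f)\Big|\le KC\ell\qquad\text{for all admissible }\theta .
\end{equation}

\emph{Step 4: The minimum over thresholds.} Let $\theta^*$ be the least multiple of $\ell$ that is at least $x_{(C)}+6\ell$. If $X_f>\theta^*-4\ell$, then either $x_f>x_{(C)}$, or one of the last two terms of \eqref{eq:X} exceeds $\ell$ in coordinate $f$. There are at most $C+100CL+C\le102CL$ such files. By \eqref{eq:order} and $R_j\ge26\sqrt n$,
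\[
|\theta^*-X_{(C)}|\le17\sqrt n+R_j/4\le R_j .
\]
So $\theta^*$ is admissible. In particular, $\widetilde H_j$ is a minimum over a nonempty set. Now \eqref{eq:dual}, Lemma~\ref{lem:kernel}(i) and \eqref{eq:uniform} give $\widetilde H_j\ge\cH(x)-KC\ell$.

For the other direction, \eqref{eq:dual} gives $C\theta^*+\sum_f(x_f-\theta^*)_+\le\cH(x)+7C\ell$. Apply Lemma~\ref{lem:kernel}(i) to the $C$ largest entries of $x$. Apply Lemma~\ref{lem:kernel}(ii) to the others, which are at most $\theta^*-\ell$. Since $\sum_fx_f=n$,
\[
\sum_f\big(\phi_{\theta^*}(x_f)-(x_f-\theta^*)_+\big)\le K\sqrt{\frac{nC}{L}}+\frac{Kn}{L\ell}=2KC\ell .
\]
With \eqref{eq:uniform}, this gives $\widetilde H_j\le\cH(x)+KC\ell$. None of these constants depends on $K_1$. Fixing a large enough $K_1\ge11$ proves \eqref{eq:valid}.

\emph{Step 5: Combining the stages.} By \eqref{eq:X}, $|H_0-\cH(x)|\le10\sqrt{nC}+V$. The stages after stage $j$ move the estimate by at most $\sum_{i\ge j}\rho_i=2\rho_j$ in total. If $V>\sqrt{nC}$, the final error, before division by $n$, is therefore at most $KV$.

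Suppose that $V\le\sqrt{nC}$, so that $|H_0-\cH(x)|\le\rho_0$. Since $R_j$ decreases, the valid stages are $1,\dots,j^*$ for some $j^*\ge0$. Projection onto an interval that contains $\cH(x)$ does not increase the distance to $\cH(x)$. By induction and \eqref{eq:valid}, $|H_{j^*}-\cH(x)|\le\rho_{j^*}$. The final error is thus at most $3\rho_{j^*}$.

Stage $j^*+1$ is either not run or not valid, so $R_{j^*+1}<\max\{26\sqrt n,4V\}$. This gives $4^{j^*}\ge c\,\Lambda(\sqrt{nC}/V)$. In both cases, the final error is at most
\[
K\Big(V+\frac{\sqrt{nC}}{\sqrt{\Lambda(\sqrt{nC}/V)}}\Big).
\]
This expression is nondecreasing in $V$. Using (E3) and dividing by $n=m/100$ proves the lemma. \qed

\subsection{Correlated Demands}
For the analysis only, let $t_0$ be uniform on $\{1,\dots,\tau-m\}$ and independent of everything else. Apply Lemma~\ref{lem:alg} to the last $m$ draws, with $p=p_{t_0}$. The filtration is $(\mathcal Z_t)_{t\ge\tau-m}$, enlarged by $t_0$ and by the draws made so far. The conditional law of the draw from slot $t$ is then $p_t$.

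Since $\tau-m\ge\tau/2$, \eqref{eq:disc} shows that the average of $\norm{p_{t_0}-p_{\tau+1}}_C$ over $t_0$ is at most $4\D$. Hence $\norm{p-p_{\tau+1}}_C\le400\D$ with probability at least $0.99$. On this event,
\[
|\cH(p)-H^*|\le400\D,\qquad \delta\le\frac{2\tau}{m}\D+400\D\le406\D .
\]
The bound in Lemma~\ref{lem:alg} is nondecreasing in $\delta$, and $\sigma\le\sigma_m\le\sqrt3\,\sigma$. This proves \eqref{eq:upcor}.

\subsection{Independent Demands}
The draws are now independent with deterministic laws $p_t$, and $\D\le1$ is deterministic. Apply Lemma~\ref{lem:alg} to the shuffled draws, with $p=\frac1\tau\sum_{t\le\tau}p_t$. Let the filtration reveal each draw together with the slot it came from. Then $q_t$ is the average popularity of the unused slots, which form a uniformly random subset of size at least $\tau/2$. The variance bound for sampling without replacement gives
\[
\E\norm{q_t-p}_2^2\le\frac2{\tau^2}\sum_{s=1}^\tau\norm{p_s-p}_2^2
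\le\frac2{\tau^2}\sum_{s=1}^\tau\norm{p_s-p_{\tau+1}}_2^2\le\frac{8\D}{\tau}.
\]
The last step uses \eqref{eq:disc}, and $\norm{y}_2^2\le\norm{y}_1\norm{y}_\infty\le2\norm{y}_C$ for a difference $y$ of probability vectors. Hence $\E\delta\le\sigma\sqrt{8\D}$, and $\delta\le100\sigma\sqrt{8\D}$ with probability at least $0.99$. Also, $|\cH(p)-H^*|\le\D$. By Lemma~\ref{lem:alg}, with probability at least $0.94$,
\[
|\widehat H_{\mathrm{ind}}-H^*|\le\D+K\Big(\sigma\sqrt\D+\frac{\sigma}{\sqrt{\Lambda(1/\sqrt\D)}}\Big).
\]
Finally, $\D\,\Lambda(1/\D)\le K$ and $\Lambda(1/\sqrt\D)\ge\Lambda(1/\D)/2$. This proves \eqref{eq:upind}. \qed

\end{document}
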